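# On block thresholding wavelet estimators with censored data: an elementary proof of the convergence rates

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the risk bounds of Li [J. Multivariate Anal. 99 (2008) 1518–1543] for block thresholding wavelet density estimators under random right censoring. The density is bounded and compactly supported. It is estimated up to a point $T$ that an observation exceeds with probability bounded away from zero. Over balls of $B^s_{p,q}$, with $s>1/p$ and $s$ below the regularity of the wavelet, the risk is $O(n^{-2s/(1+2s)})$ for $p\ge2$, with Li's additional logarithmic factor for $1\le p<2$. We also recover Li's bound for densities with an irregular component. The proof treats the whole effect of the Kaplan–Meier weights as a small $\ell^2$ perturbation, under which the thresholding bound is stable. It needs neither Stute's representation nor Talagrand's inequality, and it gives an explicit threshold constant.

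*MSC:* primary 62G07; secondary 62G20

*Keywords:* Besov spaces; Block thresholding; Censored data; Density estimation; Kaplan–Meier estimator; Oracle inequality

## 1. Introduction

In survival and reliability studies a subject often leaves observation before the event of interest occurs, so that only a lower bound for its lifetime is recorded. A nonparametric estimator of the lifetime density has to correct for this loss of information while adapting to unknown smoothness.

Let the lifetimes $X_1,\dots,X_n$ be i.i.d. with distribution function $F$ and density $f$. Let the censoring times $Y_1,\dots,Y_n$ form an independent i.i.d. sample from an arbitrary distribution function $G$. The data are $Z_m=\min(X_m,Y_m)$ and $\delta_m=I(X_m\le Y_m)$, and $H$ is the distribution function of $Z_m$.

For complete data, Donoho et al. [11] analyse term-by-term thresholding of wavelet coefficients. Hall et al. [12] remove its logarithmic loss by thresholding in blocks. Cai [4] studies blocks of length $\log n$ through an oracle inequality, and Chicken and Cai [8] use that length for densities. Chesneau [6] reduces risk bounds for block rules to a moment condition and a concentration condition. The latter is usually checked with Talagrand's inequality [19], as in [5].

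For censored data, Li [14,15] treats term-by-term rules based on the Kaplan–Meier estimator. Li [16] obtains the rates for the block rule, and Shirazi et al. [17] extend them to derivatives. The proof in [16] starts from Stute's [18] representation of Kaplan–Meier integrals, with an $L^2$ remainder bound taken from [14]. It then applies Talagrand's inequality to the resulting three-term kernel and integrates the tail bounds.

The purpose of this paper is to prove both theorems of [16], for the same estimator, without these tools. We split the error of each coefficient into a centred i.i.d. average and a remainder due to the estimated weights. The squares of all the remainders have expected sum $O(n^{-1}\log^2n)$. A deterministic inequality shows that this sum enters the risk bound additively. Hence the remainder need not be expanded, nor compared with the threshold. The i.i.d. part requires one exponential moment, because a block has only about $\log n$ coordinates. The only concentration result we quote in proving the bounds is Hoeffding's inequality.

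The individual devices have precedents. The closest is Brunel and Comte [3], who compare estimated with true censoring weights for penalized projection estimators, using the Kaplan–Meier inequality of Bitouzé et al. [1]. We prove the bound we need directly, through the classical comparison of the product-limit estimator with a cumulative hazard [2]. Lemma 4.1 is a variant, allowing a perturbation, of deterministic thresholding bounds in [10] and [7]. The covering argument in Lemma 4.2 is standard [20], and Lemma 4.4 is the usual ideal risk calculation, as in [4]. Our contribution is the short proof obtained by combining them.

Section 2 defines the estimator and Section 3 states the results. The proofs are in Section 4. The Appendix checks that Li's threshold constant satisfies our condition.

## 2. Block thresholding wavelet estimators

Suppose that $f$ is supported in $[-L,L]$ and belongs to $B_\infty(A)=\{f:\|f\|_\infty\le A\}$. As in [16], we fix $T>-L$ with $H(T)<1$ and estimate $f_T=fI_{[-L,T]}$. Let $h>0$ satisfy

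$$1-H(T)\ge h. \tag{2.1}$$

We use an $r$-regular orthonormal wavelet basis of $L^2[-L,T]$ from [9]. The wavelets are $\psi_{ij}$, $i\ge0$, and we write $\psi_{-1,j}$ for the scaling functions $\phi_j$. By boundedness and compact support, there is a constant $\kappa$ such that each level $i\ge-1$ is indexed by at most $\kappa2^i$ consecutive integers $j$, and

$$\sum_j\psi_{ij}(x)^2\le\kappa2^i,\qquad \|\psi_{ij}\|_1^2\le\kappa2^{-i}. \tag{2.2}$$

Wavelets on the whole line may be used instead; see Remark 4.1.

Put $\beta_{ij}=\int f_T\psi_{ij}$. Following [16], we compute the $B^s_{p,q}$ norm from the coefficients, as

$$\|\beta_{-1,\cdot}\|_p+\big\|\big(2^{i\sigma}\|\beta_{i\cdot}\|_p\big)_{i\ge0}\big\|_q,\qquad \sigma=s+\tfrac12-\tfrac1p .$$

The condition $s<r$ serves only to relate this expression to the usual Besov norm. When the norm is at most $M$, we have

$$\|\beta_{i\cdot}\|_p\le M2^{-i\sigma},\qquad i\ge0. \tag{2.3}$$

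Let $F^s_{p,q}(M,L)$ be the set of densities supported in $[-L,L]$ with norm at most $M$. Let $\tilde V_{s_1}(F^s_{2,\infty}(M,L))$ be the set of densities $f=f_1+f_2$ supported in $[-L,L]$, where $f_1$ and $f_2$ have norm at most $M$ in $B^s_{2,\infty}$ and $B^{s_1}_{\tau,\infty}$ respectively, and $\tau=(s+1/2)^{-1}$. The two summands need not be densities.

With $\bar H_n(x)=n^{-1}\sum_m I(Z_m\ge x)$, the Kaplan–Meier estimator and the empirical coefficients are given by

$$1-\hat F_n(x)=\prod_{m:\,Z_m\le x}\Big(1-\frac{\delta_m}{n\bar H_n(Z_m)}\Big),\qquad \hat\beta_{ij}=\int_{[-L,T]}\psi_{ij}\,d\hat F_n. \tag{2.4}$$

Since $F$ is continuous, almost surely no uncensored observation is tied with another observation. Thus (2.4) agrees with the order statistic formula in [16].

The block length is $l=\log n$, rounded; any positive integer in $[\log n-1,\,2\log n]$ will do. Let $R=\lfloor\log_2(nl^{-2})\rfloor$. The blocks are the nonempty sets of indices $B=\{(i,j):(k-1)l<j\le kl\}$, one for each $0\le i\le R$ and $k\in\mathbb Z$. We write $\theta_B$ for the restriction of an array $\theta$ to $B$, and $\|\cdot\|$ for the Euclidean norm. The estimator of [16, (2.7)] is

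$$\hat f_T=\sum_j\hat\beta_{-1,j}\psi_{-1,j}+\sum_B I\big(\|\hat\beta_B\|>t\big)\sum_{(i,j)\in B}\hat\beta_{ij}\psi_{ij},\qquad t=\sqrt{C_0l/n}. \tag{2.5}$$

## 3. Main results

We require only that the threshold constant satisfy

$$C_0\ge256\,v,\qquad v=\frac{A}{1-G(T)}. \tag{3.1}$$

This includes Li's choice

$$C_0=112.5\,A\,[1-H(T)]^{-2}[1-G(T)]^{-2}\big(C_2\|Q\|_2+\sqrt2\,\|Q\|_1C_1^{-1/2}\big)^2. \tag{3.2}$$

The Appendix recalls the meaning of $Q$, $C_1$ and $C_2$, and shows that (3.2) is at least $450v$.

**Theorem 3.1.** *Let $\hat f_T$ be given by (2.5), with $C_0$ as in (3.2) or, more generally, as in (3.1). Let $p,q\in[1,\infty]$ and $1/p<s<r$. There is a constant $C$ such that the following hold for all $n\ge3$ and all $f\in F^s_{p,q}(M,L)\cap B_\infty(A)$ satisfying (2.1).*

1. *If $p\in[2,\infty]$, then*
$$E\int(\hat f_T-f_T)^2\le Cn^{-2s/(1+2s)}.$$
2. *If $p\in[1,2)$, then*
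$$E\int(\hat f_T-f_T)^2\le C(\log_2n)^{\frac{2-p}{p(1+2s)}}\,n^{-2s/(1+2s)}.$$

*The constant depends only on $s,p,M,A,h,\kappa$ and an upper bound for $C_0$. For (3.2), such a bound is determined by $A$, $h$ and $Q$.*

**Remark 3.1.** The wording of [16] does not display the dependence of $C$ on $M$ and $h$, but neither can be dropped. Fix $n$, a smooth density $f^0$ supported in $(-L,T)$ and outside the span of the scaling functions, and a large enough $A$.

For $M$, take densities proportional to $f^0(x)(1+\sin Nx)$. The estimator lies in a fixed finite-dimensional space, so the lower limit of the risk as $N\to\infty$ is at least $\|f^0\|_2^2/2$.

For $h$, let $T<L$ and take $(1-a)f^0+af^1$, where $f^1$ is a smooth density supported in $(T,L)$. As $a\to0$, the constant (3.2) tends to infinity and every block is deleted. The lower limit of the risk is again at least a positive number independent of $n$.

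**Theorem 3.2.** *Let $\hat f_T$ be as in Theorem 3.1, and suppose that $s>1/2$, $s_1<r$ and $s_1-s>s/(1+2s)$. For all $n\ge3$ and all $f\in\tilde V_{s_1}(F^s_{2,\infty}(M,L))\cap B_\infty(A)$ satisfying (2.1),*

$$E\int(\hat f_T-f_T)^2\le Cn^{-2s/(1+2s)},$$

*where $C$ depends only on $s,s_1,M,A,h,\kappa$ and an upper bound for $C_0$.*

**Remark 3.2.** Unlike (3.2), condition (3.1) involves neither $F(T)$, nor the wavelet, nor Talagrand's constants. We have not tried to optimize the number 256.

## 4. Proofs

The risk is bounded on any bounded range of $n$, because $\hat\beta_{ij}^2\le\kappa2^i$ and $\int f_T^2\le A$. We may therefore assume that $n$ is large in terms of $A$, $h$ and $\kappa$. In Lemmas 4.2 and 4.3, all constants, including those in $O(\cdot)$, depend only on these three numbers.

Put $\bar F(x)=P(X_1\ge x)$, $\bar G(x)=P(Y_1\ge x)$ and $\bar H=\bar F\bar G$. All three are at least $h$ on $(-\infty,T]$, and $A\le v\le A/h$. Let $\mu_n$ be the empirical measure with the true censoring weights:

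$$\int u\,d\mu_n=\frac1n\sum_{m=1}^nV_m(u),\qquad V_m(u)=\frac{\delta_mI(Z_m\le T)\,u(Z_m)}{\bar G(Z_m)}.$$

An uncensored observation has subdensity $f\bar G$. Hence, for bounded $u\in L^2$,

$$EV_m(u)=\int uf_T,\qquad EV_m(u)^2=\int_{-L}^T\frac{u^2f}{\bar G}\le v\|u\|_2^2. \tag{4.1}$$

We decompose the coefficient error as

$$\hat\beta_{ij}-\beta_{ij}=\xi_{ij}+\eta_{ij},\qquad \xi_{ij}=\int\psi_{ij}\,d\mu_n-\beta_{ij},\qquad \eta_{ij}=\hat\beta_{ij}-\int\psi_{ij}\,d\mu_n.$$

The first lemma separates the contributions of $\xi$, $\eta$ and $\beta$ to the loss. The other three bound them in that order.

**Lemma 4.1.** *If $y=\theta+\xi+\eta$ in a Euclidean space and $t>0$, then*

$$\big\|yI(\|y\|>t)-\theta\big\|^2\le12\Big\{\min(\|\theta\|^2,t^2)+(\|\xi\|-t/2)_+^2+\|\eta\|^2\Big\}.$$

**Proof.** Put $b=\min(\|\theta\|,t)$ and $x=(\|\xi\|-t/2)_++\|\eta\|$, so that $\|y-\theta\|\le t/2+x$.

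If $\|y\|>t$, then $\|\theta\|>t/2-x$. Hence $b\ge t/2-x$, and the error $\|y-\theta\|$ is at most $b+2x$.

If $\|y\|\le t$, the error is $\|\theta\|$. This equals $b$ when $\|\theta\|\le t$, and otherwise it is at most $3t/2+x=3b/2+x$.

In every case the error is at most $2(b+x)$. Square and apply the Cauchy–Schwarz inequality to the three terms. $\square$

**Lemma 4.2.** *Under (3.1), $\sum_BE(\|\xi_B\|-t/2)_+^2\le C/n$.*

**Proof.** Fix a block $B$ and put $\lambda=\sqrt{nl/v}$. For a unit vector $a\in\mathbb R^B$, let $u=\sum_{(i,j)\in B}a_{ij}\psi_{ij}$. Then $\|u\|_2=1$, and $\|u\|_\infty\le\sqrt{\kappa2^R}\le\sqrt{\kappa n}/l$ by (2.2). So $W_m=\lambda V_m(u)/n$ satisfies $|W_m|\le h^{-1}\sqrt{\kappa/(vl)}\le1$ for large $n$.

Since $e^y\le1+y+y^2$ for $|y|\le1$, we have $Ee^{W_m}\le\exp(EW_m+EW_m^2)$. By independence and (4.1),

$$Ee^{\lambda\langle a,\xi_B\rangle}=\prod_{m=1}^nEe^{W_m-EW_m}\le e^{\lambda^2v/n}=e^l. \tag{4.2}$$

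Let $\mathcal N$ be a maximal $1/2$-separated subset of the unit sphere of $\mathbb R^B$. The open balls of radius $1/4$ about its points are disjoint and lie in a ball of radius $5/4$, so $|\mathcal N|\le5^l$. Every unit vector is within $1/2$ of $\mathcal N$, so $\|\xi_B\|\le2\max_{a\in\mathcal N}\langle a,\xi_B\rangle$.

Condition (3.1) gives $\lambda t/4\ge4l$. Using $y_+^2\le e^y$, then (4.2) and $5<e^2$, we obtain

$$E(\|\xi_B\|-t/2)_+^2\le\frac4{\lambda^2}\sum_{a\in\mathcal N}Ee^{\lambda\langle a,\xi_B\rangle-\lambda t/4}\le\frac{4v}{nl}\,5^le^{-3l}\le\frac{4v}{nl}\,e^{-l}\le\frac C{n^2}.$$

There are at most $2\kappa n$ blocks. $\square$

**Lemma 4.3.** $\displaystyle\sum_{i=-1}^R\sum_jE\eta_{ij}^2\le Cl^2/n$.

**Proof.** On $[-L,T]$, both $d\hat F_n$ and $\mu_n$ are carried by the uncensored observations. By (2.4), the ratio of their masses at such a point $Z_m$ is

$$w_m=\frac{1-\hat F_n(Z_m-)}{\bar F(Z_m)}\cdot\frac{\bar H(Z_m)}{\bar H_n(Z_m)}. \tag{4.3}$$

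We first show that, with high probability, all these ratios are $1+O(\varepsilon)$, where $\varepsilon=\sqrt{n^{-1}\log n}$. For $x\le T$ put

$$\Lambda_n(x)=\frac1n\sum_{k:\,Z_k<x}\frac{\delta_k}{\bar H(Z_k)},\qquad\text{so that}\qquad E\Lambda_n(x)=\int_{-\infty}^x\frac f{\bar F}=-\log\bar F(x).$$

Both $\bar H_n(x)$ and $h\Lambda_n(x)$ are averages of $n$ independent variables with values in $[0,1]$. Hoeffding's inequality [13] says that such an average differs from its mean by more than $y$ with probability at most $2e^{-2ny^2}$.

Apply it with $y=2\varepsilon$ at $x=Z_m\le T$, conditionally on $(Z_m,\delta_m)$. The conditioning fixes one summand, and so moves the mean by at most $1/n\le\varepsilon$. A union bound over $m$ gives an event $\Omega$, with $P(\Omega^c)\le4n^{-7}$, on which

$$|\bar H_n(Z_m)-\bar H(Z_m)|\le3\varepsilon,\qquad|\Lambda_n(Z_m)+\log\bar F(Z_m)|\le3\varepsilon/h\qquad\text{for all }Z_m\le T.$$

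On $\Omega$, the first bound and $\bar H\ge h$ give, uniformly over $Z_k\le T$,

$$-\log\Big(1-\frac1{n\bar H_n(Z_k)}\Big)=\frac{1+O(\varepsilon)}{n\bar H(Z_k)}.$$

Sum these positive terms over the uncensored $Z_k<Z_m$. Since $0\le-\log\bar F(Z_m)\le\log(1/h)$,

$$-\log\big(1-\hat F_n(Z_m-)\big)=(1+O(\varepsilon))\Lambda_n(Z_m)=-\log\bar F(Z_m)+O(\varepsilon).$$

Thus both factors in (4.3) are $1+O(\varepsilon)$, uniformly in $m$. Consequently

$$|\eta_{ij}|\le C\varepsilon\int|\psi_{ij}|\,d\mu_n\qquad\text{on }\Omega.$$

By (4.1), (2.2) and $2^i\le n$,

$$E\Big(\int|\psi_{ij}|\,d\mu_n\Big)^2\le A^2\|\psi_{ij}\|_1^2+\frac vn\le C2^{-i}.$$

Off $\Omega$ we still have $\eta_{ij}^2\le(1+1/h)^2\kappa2^i\le Cn$, since the two measures have total masses at most $1$ and $1/h$. Therefore

$$E\eta_{ij}^2\le C\varepsilon^22^{-i}+Cn^{-6}\le C\varepsilon^22^{-i}.$$

Each level contributes at most $C\varepsilon^2$, and there are $R+2\le Cl$ levels. $\square$

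For an array $\theta$, define the ideal risk

$$\rho(\theta)=\sum_B\min\big(\|\theta_B\|^2,\,l/n\big)+\sum_{i>R}\|\theta_{i\cdot}\|^2 .$$

The triangle inequality gives

$$\rho(\theta+\theta')\le2\rho(\theta)+2\rho(\theta'). \tag{4.4}$$

**Lemma 4.4.** *Let $0<p\le2$ and $\sigma=s+1/2-1/p>0$. If $\|\theta_{i\cdot}\|_p\le M2^{-i\sigma}$ for all $i\ge0$, then*

$$\rho(\theta)\le C\Big\{l^{\frac{2-p}{p(1+2s)}}n^{-2s/(1+2s)}+l^2/n+(l^2/n)^{2\sigma}\Big\},$$

*where $C$ depends only on $s,p,M$ and $\kappa$.*

**Proof.** Since $\|\cdot\|\le\|\cdot\|_p$, the levels $i>R$ contribute at most $C2^{-2R\sigma}\le C(l^2/n)^{2\sigma}$.

A level $i\le R$ has at most $\kappa2^i/l+2$ blocks, so it contributes at most $(\kappa2^i+2l)/n$. Because $\min(a^2,c^2)\le c^{2-p}a^p$ for $a,c\ge0$, it also contributes at most

$$(l/n)^{1-p/2}\sum_j|\theta_{ij}|^p\le M^p(l/n)^{1-p/2}2^{-ip\sigma}.$$

The number $D=l^{\frac{2-p}{p(1+2s)}}n^{1/(1+2s)}$ solves $D/n=(l/n)^{1-p/2}D^{-p\sigma}$. Use the first bound when $2^i\le D$ and the second when $2^i>D$. Summing the geometric series gives at most $CD/n+2l(R+1)/n\le C(D+l^2)/n$. $\square$

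**Proof of Theorem 3.1.** By (4.1), the scaling coefficients contribute at most $\kappa v/n+2\sum_jE\eta_{-1,j}^2$ to the risk. Use Parseval's identity, apply Lemma 4.1 to each block, and then apply Lemmas 4.2 and 4.3. This gives the oracle inequality

$$E\int(\hat f_T-f_T)^2\le12(1+C_0)\,\rho(\beta)+Cl^2/n, \tag{4.5}$$

for which no smoothness of $f$ has been used.

If $1\le p<2$, then $s>1/p$ gives $\sigma>1/2$. By (2.3), Lemma 4.4 applies, and its last two terms are $O(l^2/n)=O(n^{-2s/(1+2s)})$. This proves part 2.

If $p\ge2$, Hölder's inequality and (2.3) give

$$\|\beta_{i\cdot}\|\le(\kappa2^i)^{1/2-1/p}\|\beta_{i\cdot}\|_p\le C2^{-is}.$$

Apply Lemma 4.4 with $p=2$ and $\sigma=s$. Its first term is $n^{-2s/(1+2s)}$. The other two are of smaller order, because $\min(1,2s)>2s/(1+2s)$. This proves part 1. $\square$

**Proof of Theorem 3.2.** Write $\beta=\beta'+\beta''$ according to $f=f_1+f_2$. As above, $\rho(\beta')\le Cn^{-2s/(1+2s)}$. For $\beta''$, apply Lemma 4.4 with $(s_1,\tau)$ in place of $(s,p)$, so that $\sigma=s_1-s$. Up to powers of $l$, the three terms are

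$$n^{-2s_1/(1+2s_1)},\qquad n^{-1},\qquad n^{-2(s_1-s)}.$$

By hypothesis, each has a decay exponent strictly larger than $2s/(1+2s)$. The result follows from (4.4) and (4.5). $\square$

**Remark 4.1.** Both theorems also hold for compactly supported wavelets on $\mathbb R$, with the Besov condition imposed on $f$ before truncation. Keep the basis functions whose supporting intervals meet $[-L,T]$. The proof of (4.5) is unchanged.

The coefficients of $f_T$ and $f$ now agree, except for boundedly many per level whose supporting intervals contain $T$. Those coefficients of $f_T$ are $O(2^{-i/2})$ by (2.2). They form an array $\theta$ to which Lemma 4.4 applies with $(s+1,\,1/(s+1))$ in place of $(s,p)$, so that $\sigma=1/2$. Hence $\rho(\theta)=O(n^{-2s/(1+2s)})$, and (4.4) shows that the rates are unaffected.

## Appendix

We check that (3.2) implies (3.1). This is needed only to match the threshold of [16].

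In (3.2), $Q$ is a compactly supported function in $L^2$ with $|K(x,y)|\le Q(x-y)$, where $K(x,y)=\sum_j\phi(x-j)\phi(y-j)$. The kernel $K$ reproduces $\phi$, so $|\phi|\le Q*|\phi|$. Integrating gives $\|Q\|_1\ge1$.

The numbers $C_1$ and $C_2$ are defined in [16, Theorem A.1] as positive universal constants for which

$$P\Big\{\sup_{g\in\mathcal F}\Big[\frac1n\sum_{m=1}^ng(U_m)-Eg(U_1)\Big]\ge y+C_2a\Big\}\le\exp\Big\{-nC_1\min\Big(\frac{y^2}{\nu},\frac yb\Big)\Big\},\qquad y>0.$$

Here the $U_m$ are i.i.d., every $g\in\mathcal F$ satisfies $|g|\le b$ and $\operatorname{var}g(U_1)\le\nu$, and $E\sup_{g}\sum_m\epsilon_mg(U_m)\le na$ for independent random signs $\epsilon_m$.

Take the $U_m$ to be random signs and let $\mathcal F$ contain only the identity. Set $b=\nu=1$, $a=n^{-1/2}$ and $y=xn^{-1/2}$. The central limit theorem gives

$$P\{N(0,1)\ge x+C_2\}\le e^{-C_1x^2}\qquad\text{for every }x>0.$$

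Letting $x\to\infty$ shows that $C_1\le1/2$. The last factor in (3.2) is therefore at least $4$, and

$$C_0\ge\frac{450A}{[1-H(T)]^2[1-G(T)]^2}\ge450v .$$
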